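# Runtime analysis of the 1-ANT on arbitrary fitness functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 1-ANT is a basic ant colony optimizer that changes its pheromones only when it accepts a solution. For gradual pheromone updates, polynomial runtime bounds have been known only for a few example functions. On LeadingOnes and BinVal, the runtime becomes polynomial once the evaporation factor $\rho$ reaches the order $1/(n\log n)$.

We analyze the 1-ANT on arbitrary pseudo-Boolean functions. Suppose that the fitness-level method, or a drift argument whose potential is monotone in the fitness, gives a bound $F$ for the (1+1) EA. If $\rho=\Omega(1/n)$, the 1-ANT succeeds within $n^{O(1)}+O(F)$ iterations with any prescribed constant probability below one. This yields polynomial bounds for minimum spanning trees and approximate matchings, encoded with one bit per edge. The condition on $\rho$ cannot be weakened in general. For $(\ln\ln n)^2/(n\ln n)\le\rho\le1/(2n+1)$, the worst case over all functions with $F\le n^2$ is $n^{\Theta(1/(n\rho)^2)}$ for the median runtime and $n^{\Theta(\log n/(n\rho)^2)}$ for the expected runtime. In contrast, on every linear function with non-zero weights, the expected runtime is polynomial if and only if $\rho=\Omega(1/(n\log n))$.

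*Keywords:* Ant colony optimization, runtime analysis, evaporation factor, genetic drift

## 1. Introduction

Ant colony optimization (ACO) stores what it has learned about a problem in pheromone values. A central task of its theory is to determine how strong the pheromone update must be for the search to be efficient. Runtime analyses of ACO began with the work of Gutjahr [1] and of Neumann and Witt [2], who introduced the 1-ANT.

For an evaporation factor $\rho\ge(n-2)/(3n-2)$, the 1-ANT coincides with the evolutionary algorithm (1+1) EA [2]. For smaller $\rho$, the pheromones lag behind the best-so-far solution, and it can become hard to construct any acceptable solution. The resulting phase transition was studied on OneMax in [2] and by Doerr and Johannsen [3]. Doerr, Neumann, Sudholt and Witt [4] located it at $\rho=\Theta(1/(n\log n))$ for LeadingOnes and BinVal. They questioned whether the 1-ANT can be analyzed comprehensively on harder problems, and they posed the choice of $\rho$ in classical combinatorial optimization as an open problem.

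General upper bounds were obtained for MAX–MIN ant systems [5,6], including a polynomial bound for all linear functions by Kötzing, Neumann, Sudholt and Wagner [7]. These algorithms reinforce the best-so-far solution in every iteration, so their pheromones catch up during stagnation. The 1-ANT has no such mechanism. Other studies treat spanning trees [8] and sorting [9] with only two pheromone values. Doerr, Johannsen and Tang [10] observed experimentally that single-ant systems essentially simulate the (1+1) EA when they perform well. We are not aware of a polynomial bound for the 1-ANT with gradual updates on general linear functions or on a classical combinatorial problem.

This paper gives an analysis that makes no structural assumption on the fitness function. Let $r=\Theta(\min\{n\rho,1\})$ be the strength of an update in terms of sampling probabilities. We show that every fitness-level bound for the (1+1) EA carries over to the 1-ANT. With probability close to one, the price is an additive term $n^{O(1/r^2)}$ and a factor that depends only on $r$. The same holds for all drift arguments with a fitness-monotone potential. We also give a function that the (1+1) EA optimizes in linear time and on which the 1-ANT needs time $n^{\Omega(1/r^2)}$, for $n^{-1/16}\le r\le1/2$. Thus the general threshold is $\rho=\Theta(1/n)$, which is higher than the example functions suggest. Finally, we prove that the lower threshold found in [4] holds for every linear function with non-zero weights.

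The proofs rest on two effects. First, whatever the function, an update increases the fractional moments of the waiting time for the next accepted solution by at most a constant factor. This is related in spirit to the improvement theorem of Akimoto and Ollivier [11] for large populations, but it concerns a single sample. Second, random fluctuations push the pheromones to their bounds within about $(\ln n)/r^2$ updates. This effect, genetic drift, is well understood for neutral bits [12]. Selection can work against it, and we show that any update in which this happens shortens the waiting time enough to compensate.

Section 2 defines the algorithm, and Section 3 studies a single pheromone update. Sections 4 and 5 contain the lower and the upper bound for general functions. Section 6 treats linear functions, and Section 7 concludes.

## 2. The algorithm

We maximize $f\colon\{0,1\}^n\to\mathbb R$, where $n\ge3$, with the 1-ANT of [2,4] and an evaporation factor $0<\rho<1$. The ant sets the bits independently. Bit $i$ is set to 1 with probability $p_i=2n\tau_i$, where $\tau_i$ is the pheromone value of its 1-edge. We write $P_p$ for this product distribution.

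An update with a solution $x$ replaces $\tau_i$ by $((1-\rho)\tau_i+\rho x_i)/(1-\rho+2n\rho)$, subject to pheromone bounds. As in [3], we work directly with probabilities. Define
$$r=\frac{2n\rho}{1-\rho+2n\rho}\in(0,1),\qquad\text{so that}\qquad\frac1{2n\rho}\le\frac1r\le1+\frac1{2n\rho}.$$

**Algorithm 1** (1-ANT).

1. Set $p_i:=1/2$ for all $i$.
2. Construct $x$ according to $P_p$.
3. If $x$ is the first solution or $f(x)\ge f(x^*)$, perform an *update*: set $x^*:=x$ and $p:=(1-r)p+rx$, and cap each $p_i$ to $[1/n,1-1/n]$.
4. Go to 2.

A *target* is a non-empty set of the form $\{x:f(x)\ge v\}$, by default the set of optima. The *runtime* $T$ is the number of solutions constructed until one lies in the target.

For a state $(p,x^*)$ we use the notation
$$A=\{x:f(x)\ge f(x^*)\},\qquad a=P_p(A),\qquad b=P_p(x^*).$$
The expected waiting time for the next update is $1/a$, and $b\le a$ is the probability of rediscovering $x^*$. In the initial state we set $A=\{0,1\}^n$, $a=1$ and $b=0$.

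Primed quantities refer to the state after the next update, and are functions of the accepted solution. We write $E_+$ for the expectation over this solution, which has the distribution $P_p$ conditioned on $A$. Exchanging the meaning of 0 and 1 at a bit does not affect the process. We call this *relabeling*.

The (1+1) EA creates offspring by *standard mutation*, which flips each bit independently with probability $1/n$. The following definition describes the upper bounds for this algorithm that we transfer.

**Definition 1.** A *certificate of length* $F\ge1$ is a function $\varphi\colon\{0,1\}^n\to[0,F]$ with the following properties.

1. $\varphi$ vanishes exactly on the target.
2. $f(x)\le f(y)$ implies $\varphi(x)\ge\varphi(y)$.
3. If $x$ is outside the target and $y$ is a standard mutation of $x$, then $E(\max\{0,\varphi(x)-\varphi(y)\})\ge1$.

For example, consider fitness levels $L_1,\dots,L_k$ in order of strictly increasing fitness, with target $L_k$. Suppose that standard mutation takes each point of $L_i$ to a higher level with probability at least $s_i$. Setting $\varphi=\sum_{j=i}^{k-1}1/s_j$ on $L_i$ gives a certificate whose length is the usual fitness-level bound.

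## 3. On a single pheromone update

Throughout this section, $f$ and the current state are arbitrary. We first represent two consecutive solutions as conditionally independent samples from a common distribution.

Let $\pi_i=(1-r)p_i+r$, and let $B=(B_1,\dots,B_n)$ consist of independent bits with $P(B_i=1)=p_i/\pi_i$. Given $B$, draw $X$ and $Y$ independently from the product distribution with probabilities $\pi_iB_i$.

**Lemma 1.** *$X$ has distribution $P_p$. Given $X=x$, the distribution of $Y$ is $P_{(1-r)p+rx}$. For $x\in A$,*
$$a'(x)\ge\tfrac14\,P(f(Y)\ge f(x)\mid X=x).$$

**Proof.** The triples $(B_i,X_i,Y_i)$ are independent, with $P(X_i=1)=P(Y_i=1)=p_i$ and $P(X_i=Y_i=1)=p_i\pi_i$. Hence $Y_i=1$ has probability $\pi_i$ given $X_i=1$, and probability $(1-r)p_i$ given $X_i=0$. Capping multiplies the probability of each bit value by at least $1-1/n$, and $(1-1/n)^n\ge1/4$. □

An update changes the distribution and raises the acceptance threshold at the same time. The next lemma bounds the combined effect.

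**Lemma 2.** *Let $0<\theta<1$ and $H\subseteq A$. Let $G$ be an event determined by $B$ such that $P(G\mid X=x)\ge\kappa>0$ for all $x\in H$. Then*
$$E_+\big((a')^{-\theta}\mathbf 1_H\big)\le\frac{4\,P(G)^\theta}{\kappa^2(1-\theta)}\,a^{-\theta}.$$
*In particular, $E_+((a')^{-\theta})\le4a^{-\theta}/(1-\theta)$.*

**Proof.** Put $u_z(x)=P(Y\in H,\ f(Y)\ge f(x)\mid B=z)$. For $x\in H$, Lemma 1 and conditional independence give
$$a'(x)\ge\frac\kappa4\,E(u_B(x)\mid X=x,G).$$
By Jensen's inequality,
$$a'(x)^{-\theta}\le4\kappa^{-2}\,E\big(u_B(x)^{-\theta}\mathbf 1_G\mid X=x\big).\tag{1}$$

Now condition on $B=z$. List the points $x^1,x^2,\dots$ of $H$ with positive conditional probabilities $\mu_1,\mu_2,\dots$ in order of non-increasing fitness. Since $X$ and $Y$ have the same conditional distribution, $u_z(x^j)\ge\mu_1+\dots+\mu_j$. With $c_z=P(X\in H\mid B=z)$, it follows that
$$\sum_j\mu_j\,u_z(x^j)^{-\theta}\le\int_0^{c_z}t^{-\theta}\,dt=\frac{c_z^{1-\theta}}{1-\theta}.$$

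Multiply (1) by $P_p(x)/a$ and sum over $x\in H$. This bounds the expectation in the lemma by $4\kappa^{-2}E(c_B^{1-\theta}\mathbf 1_G)/(a(1-\theta))$. Hölder's inequality and $E(c_B)\le a$ give $E(c_B^{1-\theta}\mathbf 1_G)\le a^{1-\theta}P(G)^\theta$.

For the last statement, take $H=A$ and let $G$ be the certain event. □

If the solutions in $H$ deviate from $p$ in a common direction, the update moves the distribution in that direction. We can then choose an event $G$ of small probability. For numbers $m_1,\dots,m_n\in[0,m]$, define
$$M(x)=\sum_i m_i\frac{x_i-p_i}{1-p_i},\qquad\sigma^2=\sum_i\frac{m_i^2p_i}{1-p_i},\qquad v(x)=\sum_{i:\,x_i=0}\frac{m_i^2p_i}{(1-p_i)^2}.$$

**Lemma 3.** *Let $0<\theta<1$, $m,s>0$ and $H\subseteq A$. If $M(x)\ge s$ and $8v(x)\le rM(x)^2$ for all $x\in H$, then*
$$E_+\big((a')^{-\theta}\mathbf 1_H\big)\le\frac{16\,a^{-\theta}}{1-\theta}\exp\left(-\frac{\theta s^2}{8\sigma^2/r+2ms}\right).$$

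**Proof.** Set $Z_i=m_i$ if $B_i=1$, and $Z_i=-m_ip_i/(r(1-p_i))$ otherwise. Since $P(B_i=0)=r(1-p_i)/\pi_i$, we have
$$E(Z_i)=0,\qquad E(Z_i^2)=\frac{m_i^2p_i}{r(1-p_i)},\qquad Z_i\le m.$$
Let $Z=\sum_iZ_i$ and $G=\{Z\ge s/2\}$. The one-sided Bernstein inequality gives $P(G)\le\exp(-s^2/(8\sigma^2/r+2ms))$.

If $X_i=1$, then $Z_i=m_i$. Given $X_i=0$, the variable $Z_i$ therefore has mean $-m_ip_i/(1-p_i)$, and its second moment is at most $E(Z_i^2)/(1-p_i)$. So, given $X=x$, the sum $Z$ has mean $M(x)$ and variance at most $v(x)/r$. By Chebyshev's inequality, $P(G\mid X=x)\ge1/2$ for $x\in H$. Apply Lemma 2 with $\kappa=1/2$. □

We measure the distance of the pheromones from their bounds by the sampling variance. For a set $J$ of bits, let
$$V_J=\sum_{i\in J}p_i(1-p_i),\qquad S_J(x)=\sum_{i\in J}(1-2p_i)(x_i-p_i).$$
Both quantities are invariant under relabeling. We omit $J$ if it contains all bits.

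**Lemma 4.** *An update with $x$ satisfies*
$$0\le V_J'-(1-r^2)V_J-r(1-r)S_J(x)\le1\qquad\text{and}\qquad b'\ge(r/2)^{S(x)+9V}.$$

**Proof.** Before capping, $p_i(1-p_i)$ changes by $r(1-2p_i)(x_i-p_i)-r^2(x_i-p_i)^2$. Here $(x_i-p_i)^2=p_i(1-p_i)+(1-2p_i)(x_i-p_i)$. Capping adds between $0$ and $1/n$ per bit. This proves the first claim.

For the second, relabel so that all $p_i\le1/2$. Then $\sum_ip_i\le2V$. Each 0-bit of $x$ is rediscovered with probability at least $1-p_i\ge4^{-p_i}$, and the product of these bounds is at least $(r/2)^{4V}$. Each 1-bit is rediscovered with probability at least $r/2$. The number of 1-bits is
$$S(x)+\sum_ip_i(1-2p_i)+2\sum_ip_ix_i\le S(x)+5V.\qquad\square$$

## 4. A lower bound for LeadingParities

Let $k=\lfloor\sqrt n\rfloor$, and divide the first $k^2$ bits into $k$ blocks of length $k$. The function LeadingParities counts the leading blocks that contain an odd number of ones.

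Flipping any one bit of the first even block improves the fitness. Each of the $k$ non-optimal levels is therefore left by standard mutation with probability at least $k/(en)$. So there is a certificate of length $en$, and the (1+1) EA has expected runtime $O(n)$.

For the 1-ANT, a parity remains almost uniformly random until the variance of its block has become small. The best-so-far fitness keeps growing in the meantime.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $r\le1/2$. With $h=\min\{1/r^2,n^{1/8}\}$, the runtime of the 1-ANT on LeadingParities satisfies*
$$P(T\le n^{ch})\le n^{-ch}\qquad\text{and}\qquad E(T)\ge n^{ch\ln n}.$$

The condition $r\le1/2$ is equivalent to $\rho\le1/(2n+1)$.

**Proof.** Let $t=\lfloor(h\ln n)/20\rfloor$ and $\varepsilon=\exp(-n^{1/6})$. Call an update with $x$ *regular* if $S_J(x)\ge-V_J/\sqrt h$ for every block $J$. Since $r\le1/\sqrt h$ and $h\ge4$, Lemma 4 shows that a regular update satisfies $V_J'\ge(1-2/h)V_J\ge e^{-4/h}V_J$.

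Consider a state reached by at most $t$ updates, all of them regular. Every block has $V_J\ge(k/4)n^{-1/5}\ge n^{3/10}/5$. The parities of the blocks are independent, and
$$\prod_{i\in J}|1-2p_i|\le e^{-2V_J}\le\varepsilon.$$
Hence each parity is odd with a probability between $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$.

Under $P_p$, the sum $S_J$ has mean zero, variance at most $V_J$, and summands of absolute value at most 1. By Bernstein's inequality,
$$P_p(S_J<-V_J/\sqrt h)\le e^{-V_J/(3h)}\le\exp(-n^{7/40}/15).$$
Conditioning on the parity of $J$ increases this probability by a factor of at most 3. Acceptance depends only on the parities. So the next update is irregular with probability at most $\varepsilon$, even conditioned on all parities of the accepted solution.

Fix integers $0\le l_1\le\dots\le l_t<k$. By the above, the probability that the first $t$ updates are regular and have these fitness values is $(1\pm o(1))2^{-l_t-t}$. In that case, the acceptance probability afterwards is $(1\pm o(1))2^{-l_t}$. Both error terms are uniform over the sequences.

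Counting only the waiting time after update $t$ yields
$$E(T)\ge(1-o(1))\,2^{-t}\binom{k-1+t}{t}\ge(1-o(1))\left(\frac k{2t}\right)^t\ge\frac12n^{t/3}.$$

For the tail bound, let $N\ge1$. If $T\le N$, one of three events occurs.

1. One of the first $t$ updates is irregular. This has probability at most $t\varepsilon$.
2. Within the first $N$ iterations, an optimum is constructed in a state of the kind considered above. This has probability at most $N2^{1-k}$.
3. The first $t$ updates are regular and non-optimal, and another update follows within $N$ iterations.

Summing over the sequences $(l_j)$ bounds the probability of the third event by
$$(1+o(1))\,N\sum2^{-t}4^{-l_t}\le(1+o(1))\,N(2/3)^t.$$
Since $t\le n^{1/8}\ln n$, the first two terms are negligible, and $P(T\le N)\le2N(2/3)^t$. Both claims follow from $t\ge(h\ln n)/40$. □

## 5. An upper bound for arbitrary functions

We now show that, unless $r$ is very small, no function with a short certificate is substantially harder than LeadingParities.

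**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $D(r)=\exp(C\ln^2(2/r)/r^3)$, and suppose that $f$ and the target have a certificate of length $F$. For every $0<\delta<1$, with probability at least $1-\delta$,*
$$T\le\big(n^{C/r^2}+D(r)F\big)/\delta^2.$$
*Moreover, $E(T)\le n^{C(\ln n)/r^2}+D(r)F$.*

The proof uses potentials that combine the waiting time with the sampling variance. Put $\ell=\ln(2/r)$ and $V_0=C_0\ell/r^3$. Choose the absolute constant $C_0$ so large that $V_0\ge\max\{500,\ell\}$ and
$$r^3U\ge6\cdot10^4\ln U\qquad\text{for all }U\ge V_0.\tag{2}$$
This is possible because $\ln V_0\le\ln C_0+4\ell$ and $U/\ln U$ increases for $U\ge e$.

For a state and $\alpha\in\{1,2\}$, define
$$U=V+V_0,\qquad g_\alpha(U)=\exp\big(64(\ln U)^\alpha/r^2\big),\qquad W_\alpha=a^{-\alpha/2}g_\alpha(U).$$
Call a state *settled* if $U\le3V_0$ and $b\ge b_0:=\exp(-20\ell V_0)$. Note that $b_0$ depends only on $r$. The initial state is unsettled.

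**Lemma 5.** *For every function $f$, every state and $\alpha\in\{1,2\}$,*
$$E_+\big(W_\alpha'\cdot\mathbf 1\{\text{the new state is unsettled}\}\big)\le W_\alpha/2.$$

**Proof.** Relabel so that all $p_i\le1/2$, and let $s=rU/4$. Partition $A$ into
$$H_0=\{x\in A:S(x)<s\},\qquad H_j=\{x\in A:js\le S(x)<(j+1)s\}\quad(j\ge1).$$
By Lemma 4, on $H_j$ we have
$$a'\ge b'\ge e^{-(j+10)\ell U}\ge e^{-(j+10)U^2}.\tag{3}$$

For $j\ge1$, we apply Lemma 3 to $H_j$ with $m_i=(1-2p_i)(1-p_i)$, $m=1$ and threshold $js$. Then $M=S$, $\sigma^2\le V$ and $v(x)\le V$. The hypothesis holds since $rs^2=r^3U^2/16\ge8U$ by (2). The exponent satisfies
$$\frac{(js)^2}{8\sigma^2/r+2js}\ge\frac{js^2}{8U/r+2s}\ge\frac{jr^3U}{136}.$$
For $j=0$, we use the last statement of Lemma 2.

If $\alpha=1$, take $\theta=1/2$. If $\alpha=2$, take $\theta=1-1/((j+10)U^2)\ge1/2$, so that $1/a'\le e\,(a')^{-\theta}$ on $H_j$ by (3). In both cases we obtain, for all $j\ge0$,
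$$E_+\big((a')^{-\alpha/2}\mathbf 1_{H_j}\big)\le44(j+10)\,U^{2\alpha-2}\,e^{-jr^3U/272}\,a^{-\alpha/2}.\tag{4}$$

*The sets $H_j$ with $j\ge1$.* Lemma 4 and $1\le r^2U/8$ give
$$U'\le U+r(j+1)s+1\le(1+jr^2)U.$$
Both $\ln(1+jr^2)$ and its square are at most $jr^2$. Hence $g_\alpha(U')\le U^{192j}g_\alpha(U)$. Also $44(j+10)\le U^j$. By (2) and (4), these sets together contribute at most
$$W_\alpha\sum_{j\ge1}\big(U^{195}e^{-r^3U/272}\big)^j\le W_\alpha\sum_{j\ge1}U^{-25j}\le W_\alpha/4.$$

*The set $H_0$ if $V\ge V_0$.* Here $V\ge U/2$, so
$$U'\le U-r^2V+rs+1\le(1-r^2/8)U.$$
It follows that $g_1(U')\le e^{-8}g_1(U)$ and $g_2(U')\le U^{-8}g_2(U)$. By (4), the contribution is at most $440e^{-8}W_1$ or $440U^{-6}W_2$, respectively. Each is at most $W_\alpha/4$.

*The set $H_0$ if $V<V_0$.* Here $U<2V_0$. Thus $U'\le U+rs+1\le3V_0$, and (3) gives $b'\ge b_0$. The new state is settled, and the contribution is zero. □

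**Proof of Theorem 2.** Suppose that $y$ has Hamming distance $d$ from $x^*$. The pheromone bounds imply
$$P_p(y)\ge b\,(n-1)^{-d}\ge b\,n^{-d}(1-1/n)^{n-d}.$$
This is $b$ times the probability of obtaining $y$ by standard mutation. The value $\varphi(x^*)$ never increases, and every $y$ with $\varphi(y)<\varphi(x^*)$ is accepted. So, in a settled state with $x^*$ outside the target, one iteration decreases $\varphi(x^*)$ by at least $b_0$ in expectation.

Let $D_0=(1+g_2(3V_0))/b_0$ and consider
$$\Psi=D_0\,\varphi(x^*)+2W_2\cdot\mathbf 1\{\text{the state is unsettled}\},$$
where $\varphi(x^*)$ is read as $F$ in the initial state. An iteration performs an update with probability $a$. By Lemma 5, the expected decrease of $\Psi$ in an unsettled state is at least $aW_2=g_2(U)\ge1$. In a settled state with $x^*$ outside the target, it is at least
$$D_0b_0-aW_2\ge D_0b_0-g_2(3V_0)=1.$$
By additive drift [13], the expected remaining runtime from any state is at most $\Psi$. In particular, it is at most $D_0F$ from a settled state, and
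$$E(T)\le D_0F+2g_2(n+V_0).\tag{5}$$

For the tail bound, let $T_0$ be the number of iterations until the first settled state. Let $I_j$ indicate that the states after $0,1,\dots,j$ updates are all unsettled. Let $N_j$ be the waiting time in the state after $j$ updates, so that $T_0=\sum_jI_jN_j$. Given that state, $E(\sqrt{N_j})\le a^{-1/2}\le W_1$. Iterating Lemma 5 gives
$$E\big(\sqrt{T_0}\big)\le\sum_{j\ge0}E\big(I_j\sqrt{N_j}\big)\le\sum_{j\ge0}2^{-j}g_1(n+V_0)=2g_1(n+V_0).$$
Apply Markov's inequality to $\sqrt{T_0}$ and to the runtime remaining after $T_0$. With probability at least $1-\delta$,
$$T\le16\,g_1(n+V_0)^2/\delta^2+2D_0F/\delta.\tag{6}$$

Finally, $g_\alpha(n+V_0)\le\max\{g_\alpha(2n),g_\alpha(2V_0)\}$. Since $\ln V_0=O(\ell)$, both $g_\alpha(2V_0)$ and $D_0$ are at most $\exp(O(\ell^2/r^3))$. The theorem follows from (5) and (6). □

Theorems 1 and 2 together determine the general threshold.

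**Corollary 1.** *Let $\rho=\rho(n)$. The following statements are equivalent.*

1. *$\rho=\Omega(1/n)$.*
2. *On every sequence of functions with certificates of polynomial length, the 1-ANT reaches the target in polynomial time with probability at least $1/2$.*

*Moreover, let $K\ge2$ be fixed and $(\ln\ln n)^2/(n\ln n)\le\rho\le1/(2n+1)$. Over all functions with a certificate of length $n^K$, the worst-case median runtime is $n^{\Theta(1/(n\rho)^2)}$, and the worst-case expected runtime is $n^{\Theta(\log n/(n\rho)^2)}$.*

**Proof.** If $\rho=\Omega(1/n)$, then $r=\Omega(1)$ and Theorem 2 applies. Otherwise $r\to0$ along a subsequence, on which Theorem 1 gives a superpolynomial bound. In the stated range of $\rho$, we have $r=\Theta(n\rho)$ and $D(r)=n^{O(1/r^2)}$, so the two theorems match. □

Theorem 2 also applies to combinatorial problems. Consider a graph with $n$ edges, and let each bit select one edge. For minimum spanning trees, we follow Neumann and Wegener [14] and minimize lexicographically the number of components, the number of edges and the weight. For matchings, similarly to Giel and Wegener [15], we first minimize the number of pairs of adjacent selected edges and then maximize the number of edges.

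**Corollary 2.** *Let $\rho=\Omega(1/n)$, and let $0<\delta<1$ and the integer $k\ge1$ be constant. Each of the following holds with probability at least $1-\delta$.*

1. *On a connected graph with weights in $\{1,\dots,w_{\max}\}$, the 1-ANT finds a minimum spanning tree within $n^{O(1)}+O(n^2\log(nw_{\max}))$ iterations.*
2. *On any graph, the 1-ANT finds a matching of at least $k/(k+1)$ times the maximum size within $n^{O(1)}+O(n^{2k})$ iterations.*

**Proof.** We express the arguments of [14,15] and the multiplicative drift argument of [16] as certificates.

For a spanning tree whose weight exceeds the optimum by $d\ge1$, let $\varphi=en^2(1+\ln d)$. For an edge set that is not a spanning tree, let $\varphi=en^2(1+\ln(nw_{\max}))+enj$. Here $j$ is the number of surplus edges if the selected subgraph is connected, and $n-1$ plus the number of components otherwise. This function is monotone in the fitness.

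Outside the spanning trees, some one-bit flip decreases $\varphi$ by at least $en$, and it has probability at least $1/(en)$. For a non-optimal tree, there are distinct edge exchanges that lead to spanning trees and whose weight decreases sum to at least $d$ [14]. Each has probability at least $1/(en^2)$. A weight decrease of $\Delta$ lowers $\varphi$ by at least $en^2\Delta/d$. Thus $\varphi$ is a certificate of length $O(n^2\log(nw_{\max}))$.

For matchings we use fitness levels. The number of adjacent pairs is at most $n^2$, and while it is positive, a one-bit flip reduces it. A matching outside the target has an augmenting path with at most $2k-1$ edges. This gives $F=O(n^3+n^{2k})$. □

## 6. The phase transition for linear functions

We turn to functions $f(x)=\sum_iw_ix_i$ with non-zero weights. After relabeling and sorting, $w_1\ge\dots\ge w_n>0$. Such a function is *strictly monotone*, meaning that changing a 0 to a 1 increases the fitness.

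The lower bound needs only this property. As in [4], we consider the first updates, during which all probabilities remain close to $1/2$. Hypercontractivity takes the place of the arguments about leading ones.

**Theorem 3.** *Let $n\ge66$, let $f$ be strictly monotone or injective, and put $t=\lfloor\min\{1/(8r),n\}\rfloor$. The time to find the optimum satisfies $P(T\le N)\le2Ne^{-t/100}$ for all $N\ge1$.*

**Proof.** We may assume $t\ge1$, and hence $r\le1/8$. In the states after at most $t$ updates, all $p_i$ lie in $[1/4,3/4]$, and no capping has occurred. Put $\varepsilon=e^{-n/32}$. We claim that for all such $p$ and every value $z$,
$$P_p(f\ge z)\le25\,P_p(f>z)+\varepsilon.\tag{7}$$

For injective $f$, this follows from $(3/4)^n\le\varepsilon$. Let $f$ be strictly monotone. By Hoeffding's inequality, the points with fewer than $n/8$ zeros have total probability at most $\varepsilon$. Every other point of fitness $z$ has at least $n/8$ better neighbors, each at least a third as likely as the point itself. Each better point is counted at most $n$ times. Hence $P_p(f=z)\le24P_p(f>z)+\varepsilon$, which proves (7).

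Consider a state after fewer than $t$ updates and the pair $(X,Y)$ from Lemma 1. Let
$$Q_\ge=P(X\in A,\ f(Y)\ge f(X)),\qquad Q_>=P(X\in A,\ f(Y)>f(X)).$$
Then $Q_\ge=aE_+(a')$. Since $(X,Y)$ and $(Y,X)$ have the same distribution, $Q_\ge+Q_>=P(X,Y\in A)$. Applying (7) to $Y$ given $X$ yields $Q_\ge\le25Q_>+\varepsilon a$. Therefore
$$26\,aE_+(a')\le25\,P(X,Y\in A)+\varepsilon a.\tag{8}$$

Let $\mathcal N_\gamma$ be the noise operator that keeps each bit with probability $\gamma$ and otherwise resamples it according to $p$. For $p\in[1/4,3/4]^n$, the general hypercontractivity theorem [17, Chapter 10] states that
$$\|\mathcal N_\gamma g\|_2\le\|g\|_{d/(d-1)}\quad\text{for all }g,\text{ whenever }d>2\text{ and }0\le\gamma\le(d-1)^{-1/2}4^{1/d-1/2}.$$
The norms are taken with respect to $P_p$. We may take $d=1+1/(4r)$ and $\gamma=\sqrt r$. The transition from $X$ to $Y$ is $\mathcal N_r$, so
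$$P(X,Y\in A)=\|\mathcal N_{\sqrt r}\mathbf 1_A\|_2^2\le a^{2-2/d}\le a^{2-8r}.$$

Let $a_j$ be the acceptance probability after $j$ updates. For $j<t$, inequality (8) and Jensen's inequality give
$$E(a_{j+1})\le\tfrac{25}{26}E(a_j)^{1-8r}+\tfrac\varepsilon{26}.$$
In this range, $8rj\le1$ and $\varepsilon\le e^{-j/100}/4$. Since $\frac{25}{26}e^{1/100}+\frac1{104}<e^{-1/100}$, induction shows $E(a_j)\le e^{-j/100}$ for all $j\le t$.

The optimum is unique. The probability of constructing it within $N$ iterations, in a state after at most $t$ updates, is at most $N(3/4)^n$. The probability that update $t+1$ occurs within $N$ iterations is at most $NE(a_t)$. Each term is at most $Ne^{-t/100}$. □

For the upper bound, the decisive property is that $A$ is a halfspace. All acceptable solutions then deviate from $p$ in a common direction, so Lemma 3 applies to the whole set $A$. The waiting time stays bounded without the help of genetic drift.

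**Theorem 4.** *There is an absolute constant $C$ such that the expected runtime of the 1-ANT on every linear function with non-zero weights is at most $n^Ce^{C/r}$.*

**Proof.** Let $\Lambda=1/r+\ln n$ and $\eta=1/(208\Lambda)$. Consider a state in which the optimum has not yet been found. Lemma 6 in the Appendix provides $I\ge0$ and $m_i\in[0,\ln n]$ such that, for all $x\in A$,
$$\sigma^2\le2I,\qquad M(x)\ge I,\qquad v(x)\le4M(x),\qquad\ln(1/a)\le13(I+4\ln n+2).\tag{9}$$

If $I\ge32/r$, we apply Lemma 3 with $H=A$, $s=I$ and $m=\ln n$. Otherwise $I/(16\Lambda)<2$, and we use the last statement of Lemma 2. In both cases, for $0<\theta<1$,
$$E_+((a')^{-\theta})\le\frac{30\,a^{-\theta}}{1-\theta}e^{-\theta I/(16\Lambda)}\le\frac{40}{1-\theta}\,a^{-\theta(1-\eta)}.$$
The second inequality uses the last bound in (9). We may replace the factor $40$ by $6400^\theta$. This is immediate for $\theta\ge1/2$. For smaller $\theta$, it follows from the case $\theta=1/2$ by Jensen's inequality.

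Let $\nu$ be the number of updates until the optimum is found. Define $R_t=1/a_t$ for $t<\nu$ and $R_t=0$ otherwise. Then $E(T)=\sum_{t\ge0}E(R_t)$, and
$$E(R_{t+1}^\theta)\le\frac{6400^\theta}{1-\theta}\,E\big(R_t^{\theta(1-\eta)}\big).\tag{10}$$

We iterate (10) with the exponents $\theta_j=(1-1/(n\ln n))(1-\eta)^j$. They satisfy $\sum_{j\ge0}\theta_j\le1/\eta$ and
$$\sum_{j\ge1}\ln\frac1{1-\theta_j}\le\sum_{k\ge1}\frac1k\sum_{j\ge1}(1-\eta)^{jk}\le\sum_{k\ge1}\frac1{k^2\eta}\le\frac2\eta.$$
Put $d=\lceil\ln(n\ln n)/\eta\rceil$. Since $R_t\le n^n$, we have $R_t\le eR_t^{\theta_0}$ and $R_t^{\theta_d}\le e\cdot\mathbf 1\{\nu>t\}$. Applying (10) a total of $\min\{t,d\}$ times and using $R_0=1$ gives
$$E(R_t)\le K\cdot P(\nu>t-d),\qquad\text{where }K=e^2\,n\ln n\,(6400e^2)^{1/\eta}.$$
Hence $E(T)\le K(d+E(\nu))$.

To bound $E(\nu)$, we use an argument of Kötzing et al. [7]. For $0\le i<n$, let level $i$ consist of the points with
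$$w_1+\dots+w_i\le f(x)<w_1+\dots+w_{i+1},$$
and let the optimum form level $n$. For a point on level $i<n$, the leftmost zero is at a position of at most $i+1$. Flipping it leads to a higher level and decreases the probability of the point by a factor of at most $n-1$. Each image has at most $n$ preimages.

So level $i$ is at most $n(n-1)$ times as likely as the union of the higher levels. Every update after the first thus reaches a higher level with probability at least $1/n^2$, and $E(\nu)\le n^3+1$. The theorem follows since $1/\eta=208(1/r+\ln n)$. □

Theorem 3 implies $E(T)\ge e^{t/100}/8$. Together with Theorem 4, this gives the threshold for the whole class.

**Corollary 3.** *On every sequence of linear functions with non-zero weights, the expected runtime of the 1-ANT is polynomial if and only if $\rho=\Omega(1/(n\log n))$.*

## 7. Conclusions

We have identified two thresholds for the evaporation factor of the 1-ANT. The order $1/(n\log n)$, previously found on LeadingOnes and BinVal, governs all linear functions with non-zero weights. The order $1/n$ is necessary and sufficient for all polynomial fitness-level bounds of the (1+1) EA to give polynomial median runtimes. At this second threshold, the expected runtime can still be superpolynomial, and restarts then make it polynomial.

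Several questions remain open. The factor $D(r)$ in Theorem 2 is not known to be tight, and we have not optimized the degree of the polynomial in Theorem 4. Definition 1 does not cover analyses of the (1+1) EA that rely on random walks on plateaus. For minimum spanning trees, $\rho=\Omega(1/n)$ is sufficient by Corollary 2. The weights $1,2,4,\dots$ make the fitness injective, so $\rho=\Omega(1/(n\log n))$ is necessary in the worst case by Theorem 3. The exact threshold within this logarithmic gap is unknown.

## Appendix

We use Feige's inequality [18]: if $\xi_1,\dots,\xi_k$ are independent non-negative random variables, each with mean at most 1, then $P(\sum_i\xi_i<\sum_iE(\xi_i)+1)\ge1/13$.

**Lemma 6.** *Let $f$ be linear with $w_1\ge\dots\ge w_n>0$, and consider a state in which the optimum has not yet been found. Then there are $I\ge0$ and $m_1,\dots,m_n\in[0,\ln n]$ that satisfy (9) for all $x\in A$.*

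**Proof.** We use the classical exponential change of measure. Extend $f$ linearly to $[0,1]^n$. Let $f^*=f(x^*)$, with $f^*=-\infty$ in the initial state. For $\lambda\ge0$, put
$$q_i=\frac{p_ie^{\lambda w_i}}{1-p_i+p_ie^{\lambda w_i}}.$$
Choose the smallest $\lambda\ge0$ with $f(q)\ge f^*$. It exists because $f^*<\sum_iw_i$. Either $\lambda=0$ or $f(q)=f^*$. Define
$$m_i=\ln\frac{q_i}{p_i},\qquad u_i=\frac{q_i-p_i}{1-p_i},\qquad I_i=q_i\ln\frac{q_i}{p_i}+(1-q_i)\ln\frac{1-q_i}{1-p_i}.$$
Then $m_i\in[0,\ln n]$ and $u_i\in[0,1)$. The sum $I=\sum_iI_i$ is the relative entropy of $P_q$ with respect to $P_p$.

*The bound on $\sigma^2$.* We have
$$I_i=\int_{p_i}^{q_i}\frac{q_i-z}{z(1-z)}\,dz\ge\frac{p_i}{1-p_i}\big(m_ie^{m_i}-e^{m_i}+1\big)\ge\frac{m_i^2p_i}{2(1-p_i)}.\tag{11}$$
Summing gives $\sigma^2\le2I$.

*The bounds on $M$ and $v$.* For $x\in A$,
$$\ln\frac{P_q(x)}{P_p(x)}=I+\lambda(f(x)-f(q))\ge I.$$
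A bit with $x_i=1$ contributes $m_i$ both to this logarithm and to $M(x)$. A bit with $x_i=0$ contributes $\ln(1-u_i)$ to the logarithm. Its contribution to $M(x)$ is
$$-\frac{m_ip_i}{1-p_i}\ge-u_i\ge\ln(1-u_i)+\frac{u_i^2}2.$$
Hence $M(x)\ge I+\frac12\sum_{i:\,x_i=0}u_i^2$.

If $p_i\le1/2$, then $m_i^2p_i/(1-p_i)^2\le4I_i$ by (11). Otherwise this term is at most $u_i^2/p_i\le2u_i^2$. It follows that $v(x)\le4M(x)$.

*The bound on $a$.* Let $j$ be the smallest index with $\sum_{i\le j}(1-q_i)\ge1$, or let $j=n$ if there is none. Then $\sum_{i\le j}(1-q_i)\le2$. Obtain $q^+$ from $q$ by setting its first $j$ entries to 1.

We claim that $P_{q^+}(A)\ge1/13$. This is clear for $j=n$. For $j<n$, we have $f(q^+)\ge f^*+w_j$. Apply Feige's inequality under $P_{q^+}$ to $\xi_i=w_i(1-x_i)/w_j$ for $i>j$. It shows that $f(x)>f(q^+)-w_j\ge f^*$ with probability at least $1/13$.

Let $I^+$ be the relative entropy of $P_{q^+}$ with respect to $P_p$. For $i\le j$ and $z=1-q_i$, the binary entropy of $q_i$ is at most $z\ln(e/z)\le z\ln n+1/n$. Consequently $\ln(1/p_i)-I_i\le2z\ln n+1/n$. Summing over $i\le j$ gives $I^+\le I+4\ln n+1$.

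Finally, the data processing inequality for the indicator of $A$ yields $I^+\ge P_{q^+}(A)\ln(1/a)-\ln2$. Therefore $\ln(1/a)\le13(I+4\ln n+2)$. □
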